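# KEEL: Privacy Amplification for Balanced Client Sampling by a Trusted Selector

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated learning relies on amplification by subsampling: an $\epsilon_0$-private computation on a secret random $q$-fraction of the clients costs about $q\epsilon_0$. Choosing clients for gradient diversity lowers the variance, but each choice then depends on everyone's data, and the amplification theorem no longer applies. We show that both benefits can be kept when a trusted selector sees a vector in the unit ball of $\mathbb R^k$ from each of $n$ clients.

For $q\le1/2$, $\epsilon_0\le1$ and $0<\delta\le1/n$, we give an exactly unbiased, polynomial-time sampler that turns every $\epsilon_0$-private mechanism into a $(2q\epsilon_0,\delta)$-private one. Its cohort has expected size $b=qn$ and estimates the mean vector with squared error $O(k\log(n/\delta)/(\epsilon_0b^2))$, compared with order $1/b$ for independent sampling. This is optimal up to a constant among all samplers that give each selected client weight $1/b$, provided that $\delta$ is inverse polynomial in $n$, $k\gtrsim\epsilon_0^{-2}\log n$ and $b\ge n^{\Omega(1)}k\epsilon_0^{-13}$. The sampler also supports importance sampling by gradient norm.

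**Keywords:** differential privacy, amplification by subsampling, gradient diversity, federated learning

## 1 Introduction

Federated gradient methods estimate the average gradient from a small cohort of clients in each round. A better cohort gives a better estimate and can shorten training. Importance sampling favors clients with large gradients [9]. Diversity-based selection coordinates the choices so that the cohort resembles the population [3, 21].

Mulay's LOCKS [20] proposes both ideas for private training. It selects clients by noisy gradient norms and leaves selection by gradient similarity as an open problem. The second idea raises a new difficulty. One client's record now affects who else is selected, even when that client is not selected.

This threatens amplification by subsampling [4, 17], on which the analysis of DP-SGD rests [1]. Amplification has been extended to importance sampling [14, 22]. Bun et al. [7] showed that data-dependent designs can degrade privacy, and recovered amplification for proportional stratified sampling with randomized rounding. Strata correspond to balancing one-hot vectors. General vectors can be balanced by the cube method [10] or the Gram–Schmidt walk design [16], but we know of no amplification theorem for such designs.

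In this work, we determine how much balance is compatible with amplification. A sampler maps vectors $v_1,\dots,v_n\in\mathbb R^k$ to a random selection $X\in\{0,1\}^n$. Its *imbalance* at rate $q$ is
$$\mathrm{Imb}=\sup_{\|v_i\|\le1}\ \mathbb E\Big\|\sum_i(X_i-q)v_i\Big\|^2 .$$
With $b=qn$, the estimate $b^{-1}\sum_iX_iv_i$ has worst-case mean squared error $\mathrm{Imb}/b^2$. Independent (Poisson) sampling has imbalance $b(1-q)$. The cube method, finished by independent rounding, has imbalance at most $k/4$. For $q\le1/2$ and $0<\delta\le1/n$ we prove the following.

- **Balance with amplification (Theorems 1 and 2).** For each $\sigma^2\gtrsim\log(n/\delta)$, our sampler KEEL has imbalance at most $2k\sigma^2$. If a trusted selector runs it, every $\epsilon_0$-private mechanism with $\epsilon_0\le1$ becomes $(\epsilon,\delta)$-private with
$$\epsilon=O\Big(q\epsilon_0+\frac{q\log(n/\delta)}{\sigma^2}\Big).$$
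- **Optimality (Theorem 3 and Corollary 4).** Let $\epsilon_0\le1$ and $2\epsilon_0\le\eta\le4$. In the regime stated in the abstract, the least imbalance compatible with $\epsilon=\eta q$ is $\Theta(k\log n/\eta)$. In particular, no sampler with imbalance $O(k)$ retains amplification there as $n$ grows.

The recursion in KEEL is a form of list-sequential sampling [6]. It is closely related to randomized nearest-plane rounding [19], rounding with linear feedback [8] and the self-balancing walk [2]. Its variance bound has the ridge form of [16] and uses an identity from [23]. Our contributions are the privacy analysis and the matching lower bound. The lower bound is a tracing attack in the spirit of [12], adapted to an observer who sees the selection only through a private mechanism.

## 2 Motivation

Noise added for privacy contributes a squared error proportional to $1/b^2$ to a cohort average. Independent sampling contributes order $1/b$, which dominates for large cohorts. We would like the sampling error to be no larger than the privacy noise.

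Balance leaks information, however. If $\sum_j(X_j-q)v_j$ is small, then the sum over $j\ne i$ is close to $-(X_i-q)v_i$. A tolerance of $\sigma$ in each direction hides this shift as Gaussian noise would, which suggests a privacy loss proportional to $1/\sigma$. The actual loss is smaller. The bit $X_i$ is secret and $X_i-q$ is centered, so the first-order term cancels. What remains is proportional to $q/\sigma^2$.

The vectors $v_i$ can be short probes, such as projections of gradients. As in LOCKS, only the selected clients then send full gradients. Unlike LOCKS, we trust the selector with the probes. Proposition 6 shows that $\epsilon$-locally private probes improve imbalance by at most a constant factor when $\epsilon\le k$.

## 3 Preliminaries

Norms are Euclidean. The letters $c,C$ and the notation $O(\cdot)$ involve only absolute constants.

### 3.1 Differential Privacy

**Definition 1.** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if
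$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$$
for all events $E$ and all inputs $D,D'$ that differ in one entry. We write $\epsilon$-DP when $\delta=0$.

An entry is one client's entire record. The sampled dataset $D_X$ replaces entry $i$ by a blank symbol $\bot$ when $X_i=0$. For mechanisms on sampled datasets, a change to or from $\bot$ counts as changing one entry. Under Poisson sampling at rate $q$, an $(\epsilon_0,\delta_0)$-DP mechanism becomes $(\log(1+q(e^{\epsilon_0}-1)),q\delta_0)$-DP.

We use the following facts, which can be found in [11].

- **Group privacy.** An $(\epsilon,\delta)$-DP mechanism is $(m\epsilon,me^{m\epsilon}\delta)$-DP for changes of $m$ entries.
- **Gaussian mechanism.** For $\epsilon\le1$ and $\delta\le1/2$, noise of variance $C\log(1/\delta)/\epsilon^2$ per coordinate makes a sum of vectors of norm at most one $(\epsilon,\delta)$-DP.
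- **Composition.** In the same range, $T$ adaptively chosen mechanisms that are each $(c\epsilon/\sqrt{T\log(1/\delta)},\delta/(2T))$-DP are together $(\epsilon,\delta)$-DP [13].
- **Query release [5].** Given $N$ rows from a finite universe $\mathcal U$, an $\epsilon$-DP mechanism can release the averages of $K$ functions $\mathcal U\to[0,1]$. With probability $1-\beta$, every error is at most $C\big((\log|\mathcal U|\log K+\log(1/\beta))/(\epsilon N)\big)^{1/3}$.

We also use Freedman's inequality [15]. If a martingale starts at zero, has increments bounded by $K$, and has conditional variances summing to at most $V$, then its maximum absolute value exceeds $a$ with probability at most $2\exp(-a^2/(2V+2Ka/3))$.

### 3.2 Federated Sampling

**Assumption 1 (Reports).** Client $i$ reports a pair $(p_i,v_i)$ computed from its own record and public information. Here $0\le p_i\le q\le1/2$, and $v_i\in\mathbb R^k$ has norm at most one. Uniform inclusion means $p_i=q$.

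**Assumption 2 (Trusted selector).** An observer attacking client $i$ may know every other record, the other selection bits $X_{-i}$, and the output of the mechanism. The observer does not see client $i$'s report, the bit $X_i$, or the selector's internal state.

**Assumption 3 (Tolerance).** We have $n\ge2$ and $0<\delta\le1/n$. With $\ell=\log(n/\delta)$, the ratio $\alpha=\sqrt\ell/\sigma$ is at most a sufficiently small absolute constant. In particular, $\sigma^2\ge4$.

KEEL is defined as follows. Put $\theta_0=0$ and
$$M_t=\sigma^2I+\sum_{s>t}p_sv_sv_s^\top .$$
For $t=1,\dots,n$, let
$$\pi_t=p_t\big(1-\langle v_t,\theta_{t-1}\rangle\big),\qquad X_t\sim\mathrm{Bernoulli}(\pi_t),\qquad \theta_t=\theta_{t-1}+I_t(X_t-\pi_t)M_t^{-1}v_t. \tag{1}$$
Here $I_t=1$ if $\max_s|\langle v_s,\theta_{t-1}\rangle|\le1/4$, and $I_t=0$ otherwise. We call step $t$ *active* if $I_t=1$.

Each step moves $\theta$ by at most $\sigma^{-2}\le1/4$. Hence $|\langle v_s,\theta_t\rangle|\le1/2$ always, and $p_t/2\le\pi_t\le3p_t/2\le3/4$.

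## 4 Preliminary Work

Lemmas 1 and 2 use Assumptions 1 and 3.

**Lemma 1.** Fix $u$ with $\|u\|\le1$.

(a) If steps $1,\dots,t$ are active, then $M_t\theta_t=\sum_{s\le t}(X_s-p_s)v_s$.

(b) $\sum_tp_t\langle u,M_{t-1}^{-1}v_t\rangle^2\le\sum_tp_t\langle u,M_t^{-1}v_t\rangle^2\le9/(8\sigma^2)$.

(c) $\Pr[\max_t|\langle u,\theta_t\rangle|>8\alpha]\le2e^{-10\ell}$.

**Proof:** At an active step,
$$M_t\theta_t=M_{t-1}\theta_{t-1}-p_t\langle v_t,\theta_{t-1}\rangle v_t+(X_t-\pi_t)v_t=M_{t-1}\theta_{t-1}+(X_t-p_t)v_t,$$
which gives (a).

Let $\mu_t=p_tv_t^\top M_t^{-1}v_t\le1/8$. The Sherman–Morrison formula gives
$$M_{t-1}^{-1}v_t=\frac{M_t^{-1}v_t}{1+\mu_t},\qquad M_t^{-1}-M_{t-1}^{-1}=\frac{p_tM_t^{-1}v_tv_t^\top M_t^{-1}}{1+\mu_t}.$$
The second identity telescopes, and $M_n^{-1}=\sigma^{-2}I$. This proves (b).

Finally, $\langle u,\theta_t\rangle$ is a martingale with increments at most $\sigma^{-2}$. By (b), its conditional variances sum to at most $2\sigma^{-2}$. Freedman's inequality gives (c). ∎

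The next lemma contains the cancellation described in Section 2. Fix a client $i$ and the reports of all other clients. Let $P_\omega$ be the law of $X$ when client $i$ reports $\omega$, and let $P_0$ correspond to the report $(0,0)$.

**Lemma 2.** For every report $\omega=(p,v)$ there is a set $\mathcal G_\omega\subseteq\{0,1\}^{n-1}$ with the following properties.

(a) For every report $\tilde\omega$, we have $P_{\tilde\omega}(X_{-i}\notin\mathcal G_\omega)\le\delta/2$.

(b) For $x\in\mathcal G_\omega$,
$$\frac{P_\omega(X_{-i}=x)}{P_0(X_{-i}=x)}=1+O(p\alpha^2),\qquad P_\omega(X_i=1\mid X_{-i}=x)=p\,(1+O(\alpha)).$$

**Proof:** We consider only vectors $x$ with $x_t=0$ whenever $p_t=0$. Let $M_t^0$ be the matrices for the report $(0,0)$, and define
$$\phi_t=(M_t^0)^{-1}\sum_{s\le t,\,s\ne i}(x_s-p_s)v_s,\qquad \pi_t^0=p_t(1-\langle v_t,\phi_{t-1}\rangle).$$
Consider the run with report $\omega$, other bits $x$, and $X_i=j$. While its steps are active, Lemma 1(a) and Sherman–Morrison give
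$$\theta_t=\phi_t+r_t(M_t^0)^{-1}v,\qquad r_t=\begin{cases}-\dfrac{p\langle v,\phi_t\rangle}{1+p\,v^\top(M_t^0)^{-1}v},&t<i,\\[2mm] j-p,&t\ge i.\end{cases}\tag{2}$$
For $t<i$ we also have $r_t=-p\langle v,\theta_t\rangle$.

For $t\ne i$ put $c_t=\langle v_t,(M^0_{t-1})^{-1}v\rangle$. By Lemma 1(b),
$$|c_t|\le\sigma^{-2},\qquad\sum_{t\ne i}p_tc_t^2\le2\sigma^{-2}.\tag{3}$$
Equation (2) gives $\pi_t=\pi_t^0-p_tr_{t-1}c_t$. The ratio of the probabilities of $x_t$ under $\pi_t$ and $\pi_t^0$ is therefore $1+r_{t-1}\lambda_t$, where
$$\lambda_t=-\frac{c_t(x_t-\pi_t^0)}{(1-\langle v_t,\phi_{t-1}\rangle)(1-\pi_t^0)}.$$
Neither $\lambda_t$ nor $Y=\sum_{t>i}\lambda_t$ depends on $j$. Let $\mathcal G_\omega$ consist of those $x$ for which
$$|\langle u,\phi_t\rangle|\le9\alpha\quad\text{for all $t$ and all }u\in\{v\}\cup\{v_s:s\ne i\},\tag{4}$$
$$|Y|\le C\alpha,\qquad\Big|\sum_{t<i}r_{t-1}\lambda_t\Big|\le Cp\alpha^2,\qquad\sum_{t\ne i}\lambda_t^2\le C\alpha^2.\tag{5}$$

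*Part (a).* Run KEEL with report $\tilde\omega=(\tilde p,\tilde v)$, and mark its quantities with tildes. By Lemma 1(c), except with probability $2(n+1)e^{-10\ell}$, we have $|\langle u,\tilde\theta_t\rangle|\le8\alpha$ for all $t$ and all $u\in\{v,\tilde v\}\cup\{v_s:s\ne i\}$. All steps are then active and $|\tilde r_t|\le1$. Equation (2) gives $\|\tilde\theta_t-\phi_t\|\le\sigma^{-2}\le\alpha$, so (4) holds.

For (5), drop all terms from the first $t$ at which $\tilde\theta_{t-1}$ violates one of these $8\alpha$ bounds. This rule is predictable. Each remaining term satisfies $|\lambda_t|\le C\sigma^{-2}$, and
$$\mathbb E[\lambda_t^2\mid\text{past}]\le Cp_tc_t^2,\qquad|\mathbb E[\lambda_t\mid\text{past}]|\le C|c_t|\,|\tilde\pi_t-\pi_t^0|\le Cp_t|c_t\tilde c_t|.$$
By (3) and Cauchy–Schwarz, both right-hand sides sum to $O(\sigma^{-2})$.

We apply Freedman's inequality three times, each with failure probability $2e^{-10\ell}$. First, $|Y|\le C(\sqrt\ell/\sigma+\ell/\sigma^2)=O(\alpha)$. Second, the multipliers $r_{t-1}$ for $t<i$ are predictable and bounded by $9p\alpha$, which gives the middle bound in (5). Third, the terms $\lambda_t^2$ are $O(\sigma^{-4})$, their conditional means sum to $O(\sigma^{-2})$, and their conditional variances sum to $O(\sigma^{-6})$. This gives the last bound. The total failure probability is at most $2(n+4)e^{-10\ell}\le\delta/2$.

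*Part (b).* Let $x\in\mathcal G_\omega$. By (2), (4) and induction, all steps are active under the report $(0,0)$, and also under $\omega$ for either value of $j$. Moreover, $\pi_i=p(1+O(\alpha))$. Hence
$$\frac{P_\omega(X_i=j,X_{-i}=x)}{P_0(X_{-i}=x)}=\pi_i^{\,j}(1-\pi_i)^{1-j}\prod_{t<i}(1+r_{t-1}\lambda_t)\prod_{t>i}\big(1+(j-p)\lambda_t\big).$$
Use $\log(1+a)=a+O(a^2)$ and (5). The first product is $1+O(p\alpha^2)$. The second is
$$1+(j-p)Y+O\big((j-p)^2\alpha^2\big).$$
For $j\sim\mathrm{Bernoulli}(\pi_i)$, we have $\mathbb E(j-p)=O(p\alpha)$ and $\mathbb E(j-p)^2=O(p)$. Summing over $j$ therefore gives $1+O(p\alpha^2)$. The term $j=1$ alone is $p(1+O(\alpha))$. ∎

The lower bound needs a test that detects a shift of unknown sign and size. Let $0<\eta\le4$, $\tau\ge C$ and $k\ge C\tau^2/\min(1,\eta)$, with $C$ sufficiently large. For $z,u\in\mathbb R^k$ define
$$R=\frac{\tau\sqrt k}{192\sqrt\eta},\qquad\rho(u)=\max(R,\|u\|),\qquad h(u)=\frac{\tau u}{\rho(u)},\qquad B=e^{3\tau^2},$$
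$$H(z,u)=e^{-\|h(u)\|^2/2}\cosh\langle z,h(u)\rangle,\qquad\psi=\min(H,B),\qquad\psi_0=\min(H,e^{2\tau^2}).$$
The last three functions are even in $u$. Put $\Gamma(u)=e^{2\eta}$ if $\|u\|\le R$, and $\Gamma(u)=e^{-\eta}$ otherwise. Write $\hat z=z/\|z\|$.

**Lemma 3.**

(a) For fixed $u$ and $z\sim\mathcal N(0,I_k)$, we have $\mathbb E\psi\le1$ and $\mathbb E\psi_0\ge1-e^{-\tau^2}$.

(b) Along a unit direction $e$, both $\log\psi$ and $\log\psi_0$ are Lipschitz in $u$ with constant $(\tau|\langle z,e\rangle|+5\tau^2)/R$.

(c) If $\|z\|\ge\sqrt k/2$ and $|\xi|\ge1/4$, then
$$\tfrac12\big[\psi(z,u+\xi\hat z)+\psi(z,u-\xi\hat z)\big]\ge\Gamma(u)\,\psi_0(z,u).$$

**Proof:** We have $\mathbb EH=1$ and $\mathbb EH^2=\cosh(\|h\|^2)\le e^{\tau^2}$. Since $H-\psi_0\le e^{-2\tau^2}H^2$, part (a) follows.

Put $a=\langle z,h(u)\rangle$. Where $H\le B$, we have $|a|\le4\tau^2$. Along $e$, the derivative of $a$ is at most $(\tau|\langle z,e\rangle|+|a|)/R$ in absolute value, and that of $\|h\|^2/2$ is at most $\tau^2/R$. This proves (b).

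For (c), take $\xi>0$. If either term on the left is truncated, the left side is at least $B/2\ge e^{8+2\tau^2}$, and we are done. Otherwise put
$$r=\frac{\xi}{\rho(u)},\qquad y=\tau\|z\|r,\qquad a_\pm=\langle z,h(u\pm\xi\hat z)\rangle=(a\pm y)\frac{\rho(u)}{\rho(u\pm\xi\hat z)}.$$
The ratio $\rho(u\pm\xi\hat z)/\rho(u)$ is within $r$ of one. Neither term is truncated, so
$$\frac{|a|+y}{1+r}\le\max_\pm|a_\pm|\le4\tau^2 .$$
Since $\|z\|\ge\sqrt k/2$ is a large multiple of $\tau$, this forces $r\le1/2$ and $|a|+y\le8\tau^2$. Thus $|a_\pm-(a\pm y)|\le16\tau^2r$. The shift also increases $\|h\|^2/2$ by at most $\tau^2r$. The left side of (c) is therefore at least
$$H(z,u)\cosh(y)\,e^{-17\tau^2r}\ge H(z,u)\cosh(y)\,e^{-\kappa y},\qquad\kappa=\frac{34\tau}{\sqrt k}\le\frac{\min(1,\sqrt\eta)}6 .$$

Now $\log\cosh y\ge\min(y^2,y)/3$. Hence $\log\cosh y-\kappa y\ge-\kappa^2\ge-\eta$ for all $y\ge0$. If $\|u\|\le R$, then $y\ge24\sqrt\eta$, and
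$$\log\cosh y-\kappa y\ge\min(y^2,y)/6\ge2\eta.\qquad∎$$

## 5 Main Theorems

The first theorem covers any quantities $y_i$ attached to the clients, including ones that the selector never sees.

**Theorem 1 (Accuracy).** Under Assumptions 1 and 3, KEEL satisfies $\mathbb EX_i=p_i$. For all fixed $y_1,\dots,y_n\in\mathbb R^d$,
$$\mathbb E\Big\|\sum_i(X_i-p_i)y_i\Big\|^2\le2\min_{W\in\mathbb R^{d\times k}}\Big\{\sigma^2\|W\|_F^2+\sum_ip_i\|y_i-Wv_i\|^2\Big\}.$$
With uniform inclusion, $\mathrm{Imb}\le2\min(b,k\sigma^2)$.

**Proof:** Since $\mathbb E\theta_t=0$, equation (1) gives $\mathbb EX_t=p_t$.

Both sides of the inequality add over coordinates, so take $d=1$. Define
$$\Lambda_s=\min_\beta\Big\{\sigma^2\|\beta\|^2+\sum_{t>s}p_t(y_t-\langle v_t,\beta\rangle)^2\Big\}.$$
The minimizer is $\beta_s=M_s^{-1}\sum_{t>s}p_ty_tv_t$, and the objective equals $\Lambda_s+(\beta-\beta_s)^\top M_s(\beta-\beta_s)$. Let $e_s=y_s-\langle v_s,\beta_s\rangle$. Adding the term for client $s$ and minimizing gives
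$$\Lambda_{s-1}=\Lambda_s+\frac{p_se_s^2}{1+\mu_s}.$$
Therefore $\sum_sp_se_s^2\le\frac98\Lambda_0$. Also,
$$\sum_sp_sy_s^2\le2\sum_sp_s(y_s-\langle v_s,\beta_0\rangle)^2+n\|\beta_0\|^2\le n\Lambda_0 .$$

Substituting (1) and exchanging the order of summation yields
$$\sum_t(X_t-p_t)y_t=\sum_s(X_s-\pi_s)\big(y_s-I_s\langle v_s,\beta_s\rangle\big).$$
The right side is a sum of martingale differences. By Lemma 1(c), $\Pr[I_s=0]\le2ne^{-10\ell}\le1/(8n)$. Its second moment is thus at most
$$\frac32\sum_sp_s\Big(e_s^2+\frac{y_s^2}{8n}\Big)\le\frac{15}8\Lambda_0 .$$
For the last claim, take $y_i=v_i$ and either $W=0$ or $W=I$. ∎

**Theorem 2 (Amplification).** Under Assumptions 1–3, let $X$ be drawn by KEEL and let $\mathcal A$ be any $(\epsilon_0,\delta_0)$-DP mechanism, with $\epsilon_0\ge0$. Then $D\mapsto\mathcal A(D_X)$ is $(\epsilon,\delta+2q\delta_0)$-DP, where
$$\epsilon=\log\big(1+q(1+C\alpha)(e^{\epsilon_0}-1)\big)+Cq\alpha^2,\qquad\alpha^2=\frac{\log(n/\delta)}{\sigma^2}.$$
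The guarantee for client $i$ holds even if $X_{-i}$ is revealed as well.

As $\alpha\to0$, this expression tends to the Poisson bound. Taking $\mathcal A$ constant shows that the selection is $(Cq\alpha^2,\delta)$-jointly differentially private in the sense of [18].

**Proof:** Let $D,D'$ differ at client $i$, with reports $\omega,\omega'$. Fix $x\in\mathcal G_\omega\cap\mathcal G_{\omega'}$. By Lemma 2(b),
$$P_\omega(X_{-i}=x)\le e^{Cq\alpha^2}P_{\omega'}(X_{-i}=x).\tag{6}$$
Both conditional inclusion probabilities of client $i$ are at most $q'=q(1+C\alpha)\le2q\le1$.

Given $x$, entry $i$ of the sampled dataset is $\bot$, $D_i$ or $D_i'$. The three resulting output laws are pairwise $(\epsilon_0,\delta_0)$-close. Let $\nu_0$ be the law for $\bot$. The conditional output laws under $D$ and $D'$ can be written as
$$\zeta=(1-q')\nu_0+q'\nu,\qquad\zeta'=(1-q')\nu_0+q'\nu',$$
where $\nu,\nu'$ are mixtures of the three laws. For every event $E$,
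$$\nu(E)-\nu'(E)\le(e^{\epsilon_0}-1)\min\{\nu_0(E),\nu'(E)\}+\delta_0\le(e^{\epsilon_0}-1)\zeta'(E)+\delta_0 .$$
Hence $\zeta(E)\le(1+q'(e^{\epsilon_0}-1))\zeta'(E)+q'\delta_0$. The event $E$ may depend on $x$.

Multiply by $P_\omega(X_{-i}=x)$, apply (6) to the first term, and sum over $x\in\mathcal G_\omega\cap\mathcal G_{\omega'}$. By Lemma 2(a), the remaining values of $x$ have probability at most $\delta$. ∎

The lower bound applies to all samplers, whether biased or unbiased and whatever their running time. It requires amplification only for one-bit mechanisms that see nothing except who was selected.

**Theorem 3 (Lower bound).** Let $q\le1/2$, $b=qn$, $0<\epsilon_0\le1$, $\epsilon_0\le\eta\le4$ and $0\le\delta\le1/n$. For a sufficiently large absolute constant $C_0$, assume
$$k\ge\frac{C_0\log n}{\epsilon_0^2},\qquad Q:=\frac b{k\log^2n}\ge\Big(\frac{C_0}{\epsilon_0}\Big)^{13}.$$
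Suppose a sampler $\mathcal S$ makes $\mathcal A\circ\mathcal S$ an $(\eta q,\delta)$-DP mechanism for every $\epsilon_0$-DP mechanism $\mathcal A:\{0,1\}^n\to\{0,1\}$. Then
$$\mathrm{Imb}(\mathcal S)\ge c\,\frac{k\log Q}{\eta}.$$

**Proof:** Put $\tau^2=(\log Q)/13\le\log n$, so that Lemma 3 applies. Suppose that $\mathrm{Imb}(\mathcal S)\le R^2/8$. We derive a contradiction, which proves the theorem. Error terms will be measured by
$$\gamma=B(\epsilon_0Q)^{-1/3}+e^{-\tau^2}=\epsilon_0^{-1/3}Q^{-4/39}+Q^{-1/13}\le2\epsilon_0/C_0 .$$

*The instance.* Let $m=\lfloor1/(2q)\rfloor$, so that $1/4\le qm\le1/2$. Form $N=2\lfloor n/(2m)\rfloor\ge b$ groups of $m$ clients. Draw independent vectors $z_j\sim\mathcal N(0,I_k)$, and give $\hat z_j$ to every member of group $j$. Remaining clients receive zero.

Let $\xi_j$ be the number selected from group $j$, minus $qm$. Integrality gives $|\xi_j|\ge1/4$. The vector $S=\sum_j\xi_j\hat z_j$ satisfies $\|S\|\le n$ and $\mathbb E\|S\|^2\le R^2/8$.

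Call $z=(z_j)$ *typical* if $\sqrt k/2\le\|z_j\|\le2\sqrt k$ for all $j$, and $|\langle z_i,\hat z_j\rangle|\le4\sqrt{\log n}$ for all $i\ne j$. By Gaussian tail bounds, this fails with probability at most $1/n$.

*A private summary.* Choose a uniformly random half $J$ of the groups. For a set $K$ of groups, write
$$\Phi_K(u)=\frac1{|K|}\sum_{j\in K}\psi(z_j,u-\xi_j\hat z_j).$$
Fix a $(1/n)$-net of the ball of radius $2n$, of size $\exp(O(k\log n))$.

Regard $J$ and $z_J$ as constants. The values of $\Phi_J/B$ on the net are then averages over the rows $(j,\xi_j)$, $j\in J$. These rows come from a universe of size at most $2n$, and one bit of $X$ affects at most one row. Apply query release with budget $\epsilon_0/2$ and failure probability $1/n$. Rescale the answers, clip them to $[0,B]$, and extend them by nearest net point. Call the resulting function $\widehat\Phi$.

With probability $1-O(1/n)$, the vectors are typical and the following hold simultaneously for all $\|u\|\le2n$:
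$$|\widehat\Phi(u)-\Phi_{J^c}(u)|=O(\gamma),\qquad\frac1{|J^c|}\sum_{j\notin J}\psi_0(z_j,u)\ge1-O(\gamma).\tag{7}$$
To see this, first consider net points. Query release has error $O(B(\epsilon_0Q)^{-1/3})$. Conditionally on $z$ and $X$, Hoeffding's inequality for sampling without replacement and a union bound give $|\Phi_J-\Phi_{J^c}|=O(B\sqrt{k\log n/N})$. The ordinary Hoeffding inequality and Lemma 3(a) give the second estimate. For typical $z$, Lemma 3(b) makes each summand $O(B)$-Lipschitz, which extends both estimates to the ball.

*Symmetrization.* Let $\mathcal T=(J,z_J,\widehat\Phi)$. Using fresh randomness, draw $S'$ from the conditional law of $S$ given $\mathcal T$. Put $U=S-S'$.

The pairs $(\mathcal T,U)$ and $(\mathcal T,-U)$ have the same law, so $\mathbb E\widehat\Phi(U)=\mathbb E\widehat\Phi(-U)$. Also $\mathbb E\|U\|^2\le R^2/4$, so $\Pr[\|U\|>R]\le1/4$. Using (7), the evenness of $\psi$, and Lemma 3(c), we obtain
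$$\begin{aligned}\mathbb E\Phi_{J^c}(U)&\ge\tfrac12\mathbb E\big[\Phi_{J^c}(U)+\Phi_{J^c}(-U)\big]-O(\gamma)\\&\ge\mathbb E\Gamma(U)-O(\gamma)\\&\ge\tfrac34e^{2\eta}+\tfrac14e^{-\eta}-O(\gamma)\ \ge\ e^{5\eta/4}-O(\gamma).\end{aligned}\tag{8}$$
The exceptional events contribute $O(B/n)=O(\gamma)$.

*The attack.* Fix $J$, a group $i\notin J$, and a typical $z$. Define a mechanism $\mathcal A$ with these values built in. On input $X$, it does the following.

1. It computes $\widehat\Phi$ as above.
2. It draws $S'$ given $\mathcal T$ from the fixed conditional law used above.
3. It outputs $1$ with probability $\psi\big(z_i,\sum_{j\ne i}\xi_j\hat z_j-S'\big)/(2B)$.

The first two steps are $(\epsilon_0/2)$-DP in $X$. Given $S'$, changing one bit either leaves the second argument of $\psi$ unchanged or moves it by $\pm\hat z_j$ for some $j\ne i$. By Lemma 3(b), the logarithm of the probability of $1$ changes by at most
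$$\frac{4\tau\sqrt{\log n}+5\tau^2}R=O\Big(\sqrt{\frac{\log n}k}\Big)\le\frac{\epsilon_0}2 .$$
That probability is at most $1/2$, so the same bound holds for the output $0$. Thus $\mathcal A$ is $\epsilon_0$-DP.

Now replace the vectors of group $i$ in the sampler's input by a fresh common random direction, leaving $\mathcal A$ unchanged. By hypothesis and group privacy,
$$\Pr[\mathcal A=1\mid\text{original input}]\le e^{\eta/2}\Pr[\mathcal A=1\mid\text{replaced input}]+4/b .$$
Average this over $z$. Atypical values add at most $1/n$. In the replaced run, the second argument of $\psi$ is independent of $z_i$. Lemma 3(a) therefore bounds the averaged probability on the right by $1/(2B)$. In the original run, that argument is $U-\xi_i\hat z_i$. Multiplying by $2B$ and averaging over $J$ and $i\notin J$ gives
$$\mathbb E\Phi_{J^c}(U)\le e^{\eta/2}+O(B/b)\le e^{\eta/2}+O(\gamma).\tag{9}$$

Together, (8) and (9) imply $3\eta/4\le O(\gamma)=O(\epsilon_0/C_0)$. Since $\eta\ge\epsilon_0$, this is false for large $C_0$. ∎

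**Corollary 4 (Optimal trade-off).** Assume the parameter conditions of Theorem 3. Assume also that $\eta\ge2\epsilon_0$, $Q\ge n^a$ and $\delta\ge n^{-A}$ for fixed $a,A>0$. Among samplers that turn every $\epsilon_0$-DP mechanism into an $(\eta q,\delta)$-DP mechanism, the least imbalance is
$$\Theta_{a,A}\Big(\frac{k\log n}\eta\Big).$$

**Proof:** Theorem 3 gives the lower bound, because $D_X$ determines $X$. For the upper bound, run KEEL with uniform inclusion and $\sigma^2=C\log(n/\delta)/\eta$. Since $e^{\epsilon_0}-1\le1.72\epsilon_0$, Theorem 2 gives $\epsilon\le q(1.8\epsilon_0+0.1\eta)\le\eta q$ for large $C$. Theorem 1 bounds the imbalance. ∎

The upper bound needs no condition on $k$ or $Q$. At the other end, take $\eta=4$ in Theorem 3, and fix any small $\epsilon_0$. Once $k$ and $Q$ are large enough, every sampler with imbalance $O(k)$ turns some $\epsilon_0$-DP mechanism into one that is not even $(4q,1/n)$-DP. This applies to the cube method.

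We now return to federated training with $F=\frac1n\sum_if_i$ on $\mathbb R^d$. Let $P$ be a public $k\times d$ matrix with orthonormal rows. Algorithm 2 combines inclusion probabilities proportional to gradient norms with balance of the projected gradient directions.

**Theorem 5 (Training).** Suppose that every admissible client loss has gradient norm at most $G$. Let $F$ be $L$-smooth with $F(w_0)-\inf F\le\Delta$, and suppose that
$$\frac1n\sum_i\|(I-P^\top P)\nabla f_i(w)\|\le G_\perp\quad\text{for all }w .$$
Let $0<\epsilon\le1$, $0<\delta\le1/n$, $\ell_T=\log(nT/\delta)$ and $\epsilon/\sqrt{T\ell_T}\le q\le1/2$. With a trusted selector and aggregator, the iterates of Algorithm 2 are $(\epsilon,\delta)$-DP. At most $b=qn$ clients upload per round in expectation, and
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2L\Delta}T+\frac{CG^2dT\ell_T^2}{\epsilon^2n^2}+\frac{2GG_\perp}b .$$

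**Proof:** Algorithm 2 sets $\epsilon_0=c\epsilon/(q\sqrt{T\ell_T})\le1$, tolerance $\sigma^2=C\ell_T/\epsilon_0$, and noise variance $s^2=C\ell_T/\epsilon_0^2$. The Gaussian mechanism and Theorem 2 make each round $(2q\epsilon_0,\delta/(2T))$-DP. Composition proves the privacy claim.

In a given round, write $g_i=\nabla f_i(w_t)$, $p_i=q\|g_i\|/G$ and $y_i=g_i/\|g_i\|$. Since $p_iy_i=qg_i/G$, the released estimate is unbiased. Theorem 1 with $W=P^\top$ bounds its variance by
$$\frac{G^2}{b^2}\Big(ds^2+2k\sigma^2+2\sum_ip_i\|(I-P^\top P)y_i\|^2\Big)\le\frac{CG^2dT\ell_T^2}{\epsilon^2n^2}+\frac{2GG_\perp}b=:V .$$
With step size $1/L$, smoothness gives
$$\mathbb E[F(w_{t+1})\mid w_t]\le F(w_t)-\frac{\|\nabla F(w_t)\|^2}{2L}+\frac V{2L}.$$
Summing over $t$ finishes the proof. ∎

Up to a logarithmic factor, the first two terms are the usual bound for private gradient descent with full participation. Partial participation is charged only for the part of the gradients that the probes miss. With no probes ($k=0$), KEEL is independent importance sampling, and $G_\perp$ bounds the full average gradient norm.

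Finally, we show why the selector is trusted. In an $\epsilon$-locally private protocol, the likelihood of a transcript factors over clients, and each factor varies by at most $e^\epsilon$ with that client's input. This holds even when clients are queried repeatedly.

**Proposition 6.** Let $q\le1/2$. If $X$ is determined by an $\epsilon$-locally private transcript and $\mathbb E\sum_iX_i=b$, then $\mathrm{Imb}\ge be^{-2\epsilon/k}/6$.

**Proof:** Draw the $v_i$ independently and uniformly from the unit ball. Given the transcript, they remain independent, with densities at most $e^\epsilon$ times the uniform density. Under that density bound, the second moment about any point is minimized by the uniform law on a ball of radius $e^{-\epsilon/k}$. Each conditional covariance therefore has trace at least $e^{-2\epsilon/k}k/(k+2)\ge e^{-2\epsilon/k}/3$. The claim follows from $\mathbb E\sum_i(X_i-q)^2=b(1-q)$. ∎

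## 6 Algorithms

Algorithm 1 spreads each rounding error over the clients who are still undecided. The vectors $M_t^{-1}v_t$ take $O(nk^2)$ arithmetic operations by rank-one updates, and the activity tests take $O(n^2k)$. An inactive step freezes the state, which keeps the inclusion probabilities exact.

**Algorithm 1: KEEL**

1. **Input:** reports $(p_i,v_i)$ and tolerance $\sigma$.
2. Set $M_n=\sigma^2I$ and $M_{t-1}=M_t+p_tv_tv_t^\top$ for $t=n,\dots,1$. Set $\theta=0$.
3. For $t=1,\dots,n$:
   - Set $\pi=p_t(1-\langle v_t,\theta\rangle)$ and draw $X_t\sim\mathrm{Bernoulli}(\pi)$.
   - If $\max_s|\langle v_s,\theta\rangle|\le1/4$, add $(X_t-\pi)M_t^{-1}v_t$ to $\theta$.
4. Tell each client its own bit.

**Algorithm 2: Private federated training with KEEL**

1. **Input:** $w_0,P,G,L,q,T,\epsilon,\delta$.
2. Set $\epsilon_0=c\epsilon/(q\sqrt{T\ell_T})$, $\sigma^2=C\ell_T/\epsilon_0$ and $s^2=C\ell_T/\epsilon_0^2$.
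3. For $t=0,\dots,T-1$:
   - Each client computes $g_i=\nabla f_i(w_t)$ and $y_i=g_i/\|g_i\|$, with $y_i=0$ if $g_i=0$.
   - Each client reports the $k+1$ numbers $p_i=q\|g_i\|/G$ and $v_i=Py_i$.
   - The selector runs Algorithm 1, and the selected clients upload $y_i$.
   - The aggregator releases $\hat g=\frac G{qn}\big(\sum_iX_iy_i+\mathcal N(0,s^2I_d)\big)$.
   - Set $w_{t+1}=w_t-\hat g/L$.

## 7 Conclusions

A trusted selector can use both gradient magnitude and gradient diversity while keeping privacy amplification for every downstream mechanism. Balancing to tolerance $\sigma$ adds a privacy cost of order $q\log(n/\delta)/\sigma^2$. In the regime of Corollary 4, no sampler has a better trade-off, up to constants. These results are theoretical, and we report no experiments. Several questions remain.

- The lower bound needs $b\gtrsim k\epsilon_0^{-13}\log^2n$. The exponent comes from the proof, and we do not determine the optimal trade-off for smaller cohorts.
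- For $\epsilon_0\gg1$, a tolerance smaller than $\sqrt{\log(n/\delta)}$ may be possible.
- KEEL draws a cohort of random size. A version with exactly $b$ clients needs a different analysis, because $X_{-i}$ would then determine $X_i$.

## References

1. M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
2. R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.
3. R. Balakrishnan et al. Diverse client selection for federated learning via submodular maximization. ICLR, 2022.
4. B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.
5. A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. JACM, 2013.
6. L. Bondesson, D. Thorburn. A list sequential sampling method suitable for real-time sampling. Scand. J. Statist., 2008.
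7. M. Bun, J. Drechsler, M. Gaboardi, A. McMillan, J. Sarathy. Controlling privacy loss in sampling schemes: an analysis of stratified and cluster sampling. FORC, 2022.
8. J. Chee, Y. Cai, V. Kuleshov, C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. NeurIPS, 2023.
9. W. Chen, S. Horváth, P. Richtárik. Optimal client sampling for federated learning. arXiv:2010.13723.
10. J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. Biometrika, 2004.
11. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
12. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
13. C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.
14. D. Fay, S. Mair, J. Sjölund. Personalized privacy amplification via importance sampling. arXiv:2307.10187.
15. D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
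16. C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. JASA, 2024.
17. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
18. M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS, 2014.
19. P. Klein. Finding the closest lattice vector when it's unusually close. SODA, 2000.
20. A. K. Mulay. LOCKS: user differentially private and federated optimal client sampling. arXiv:2212.13071.
21. L. Wang, Y. Guo, T. Lin, X. Tang. DELTA: diverse client sampling for fasting federated learning. arXiv:2205.13925.
22. J. Wei, E. Bao, X. Xiao, Y. Yang. DPIS: an enhanced mechanism for differentially private SGD with importance sampling. CCS, 2022.
23. F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. ALT, 2010.
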